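# ON THE COMPLEXITY OF THE EXISTENCE PROBLEM FOR OPTIMAL STOPPING RULES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A player watches random variables $z_1,z_2,\dots$, each taking finitely many values. With probability one he must stop, and if he stops at time $n$ he collects an amount $x_n$ determined by what he has seen. Let $v$ be the supremum of his expected reward. Chow and Robbins [1] showed that $v$ is obtained from finite-horizon problems by three passages to the limit. They also showed that, if $v<\infty$, a particular rule $\sigma$ is optimal whenever any rule is. How simple can a necessary and sufficient condition for the existence of an optimal rule be, and can anything replace $\sigma$ when $v=\infty$?

We answer by locating, in the Borel hierarchy or beyond it, the set of problems which have an optimal rule. Rules are nonrandomized except in section 8.

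(i) The problems with finite value and an optimal rule form a $\Pi^0_5$ set. This is best possible, already for fair coin tossing with history-dependent rewards $x_n\le 1$. Thus three limits give the value, but four do not tell whether it is attained. For nonnegative rewards and finite value the exact level is $\Pi^0_3$ (sections 3 and 4).

(ii) If $v=\infty$ is allowed, the set is complete analytic, and so not Borel, even for a fair coin and a reward depending only on the numbers of heads and tails. Hence no Borel construction can replace $\sigma$ (section 7). We give a transfinite criterion instead (section 5).

(iii) For Markov chains with $d_n$ states at time $n$, and rewards depending on time and state, the set is Borel if and only if $\liminf d_n<\infty$. It is also Borel when the states are independent (section 6).

## 2. Definitions

Fix finite nonempty sets $Z_1,Z_2,\dots$. A *history* is a sequence $u=(z_1,\dots,z_n)$ with $z_i\in Z_i$, of length $|u|=n\ge0$. We write $u\le w$ if $u$ is a prefix of $w$. A *problem* consists of

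(a) a probability $P$ on $\prod Z_n$, the probability of the cylinder of $u$ being written $P(u)$;

(b) a real function $x$ on histories, with $x_n=x(z_1,\dots,z_n)$.

Under convergence of each $P(u)$ and each $x(u)$, the problems form a Polish space. A *coin problem* is one in which the $z_n$ are independent fair tosses.

Put $r(u)=P(u)x(u)$. A *rule from $u$* is a set $t$ of pairwise incomparable histories $w\ge u$ with $\sum_{w\in t}P(w)=P(u)$. Define

$$A(t)=\sum_{w\in t}r^+(w),\qquad B(t)=\sum_{w\in t}r^-(w),\qquad \Gamma(u)=\sup\,\{A(t)-B(t)\},\tag{1}$$

the supremum being over rules from $u$ with $B(t)<\infty$.

A rule from the empty history is the same thing as an a.s. finite stopping variable (s.v.), which we also denote by $t$. Let $C$ be the class of s.v.'s with $E(x_t^-)<\infty$, and let $v=\Gamma(\emptyset)$. A s.v. $t\in C$ is *optimal* if $E(x_t)=v$. We denote by $\mathcal O$ the set of problems having an optimal s.v.

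Let $\mathcal F_n$ be generated by $z_1,\dots,z_n$. Set $\gamma_n=\Gamma(u)/P(u)$ on each cylinder $u$ of length $n$ and positive probability. Let $\sigma$ be the first $n$ with $x_n=\gamma_n$, or $\infty$ if there is none. We use the following results of [1], with time starting at $0$.

**(CR1)** $\gamma_n=\max(x_n,E(\gamma_{n+1}|\mathcal F_n))$ (theorem 1).

**(CR2)** If $t\in C$, then $E(x_t^-|\mathcal F_n)\ge\gamma_n^-$ on $[t\ge n]$ (lemma 4).

**(CR3)** If $v<\infty$, an optimal s.v. exists if and only if $\sigma\in C$ and $E(x_\sigma)=v$ (theorem 2).

**(CR4)** Let $\Gamma^N_{a,b}(u)$ be defined as in (1), with the rewards truncated to $[-a,b]$ and the rules stopping by time $N$. Then $\Gamma(u)=\sup_b\inf_a\sup_N\Gamma^N_{a,b}(u)$, over positive integers $a,b$ and $N\ge|u|$ (theorem 9).

As usual, $\Sigma^0_1$ is the class of open sets, $\Pi^0_k$ consists of the complements of $\Sigma^0_k$ sets, and $\Sigma^0_{k+1}$ consists of the countable unions of $\Pi^0_k$ sets. A member of one of these classes, or of the class of analytic sets, is *complete* if every subset of Cantor space in that class is its inverse image under some continuous map. A complete $\Pi^0_k$ set is not $\Sigma^0_k$, and a complete analytic set is not Borel.

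A *tree* is a nonempty set of finite sequences of natural numbers which is closed under prefixes. In the product topology, the trees with an infinite branch form a complete analytic set ([5], 27.1). We fix a computable enumeration $s_0=\emptyset,s_1,s_2,\dots$ of all finite sequences of natural numbers, in which each precedes its extensions.

## 3. An upper bound when $v<\infty$

Say that a function $\varphi$ with values in $(-\infty,\infty]$ is *of lower class $k$* if $[\varphi>q]\in\Sigma^0_k$ for every rational $q$. This property is preserved by finite sums and countable suprema. For nonnegative functions it is also preserved by countable sums, and by multiplication by the indicator of a $\Sigma^0_k$ set.

**LEMMA 1.** *Each $\Gamma(u)$ is of lower class 3, and is of lower class 1 on the closed set of problems with $x\ge0$. The set $\mathcal O$ is analytic.*

**PROOF.** Each $\Gamma^N_{a,b}(u)$ is a maximum of finitely many continuous functions. By (CR4), with $q'$ rational,

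$$[\Gamma(u)>q]=\bigcup_{b}\ \bigcup_{q'>q}\ \bigcap_a\ \bigcup_N\ [\Gamma^N_{a,b}(u)>q'].\tag{2}$$

If $x\ge0$, the intersection over $a$ may be omitted. Finally, regard $t$ as a zero-one function on histories. Since $v$ is Borel, the set of triples $(P,x,t)$ with $t$ optimal is Borel, and $\mathcal O$ is its projection. ∎

**THEOREM 1.** *The set $\mathcal O\cap[v<\infty]$ is $\Pi^0_5$. Its intersection with $[x\ge0]$ is $\Pi^0_3$.*

**PROOF.** Let $N_u$ be the set of problems for which $\Gamma(w)>r(w)$ for every proper prefix $w$ of $u$, and let $D_u=N_u\cap[\Gamma(u)\le r(u)]$. Then $N_u\in\Sigma^0_3$ and $D_u\in\Sigma^0_4$. When $P(u)>0$, these conditions say respectively that $\sigma\ge|u|$ and $\sigma=|u|$ on $u$. The functions

$$p=\sum_uP(u)1_{D_u},\qquad A_\sigma=\sum_ur^+(u)1_{D_u},\qquad B_\sigma=\sum_ur^-(u)1_{D_u}\tag{3}$$

are of lower class 4. By (CR3), our set is

$$[v<\infty]\cap[p\ge1]\cap[A_\sigma\ge v+B_\sigma]\cap[B_\sigma<\infty].\tag{4}$$

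The first set in (4) is $\Sigma^0_4$ and the second is $\Pi^0_5$. The third equals $\bigcap_q([v+B_\sigma\le q]\cup[A_\sigma>q])$, so it is $\Pi^0_5$.

For the fourth set this count gives only $\Sigma^0_5$, so we replace it. Define

$$m=\sup_t\sum_{u\in t}\Gamma^+(u)1_{N_u},\tag{5}$$

where $t$ ranges over finite sets of pairwise incomparable histories. This is of lower class 3, so $[m<\infty]\in\Sigma^0_4$. It suffices to show that, when $v<\infty$ and $p=1$, we have $B_\sigma<\infty$ if and only if $m<\infty$.

By (CR1), $y_n=\gamma_{\min(\sigma,n)}$ is a martingale with mean $v$, and $y_n\to x_\sigma$ a.s. Since $y_n^+$ is a submartingale, each sum in (5) is at most $E(y_n^+)$ for large $n$. Equality holds for $t=\min(\sigma,n)$. Hence

$$m=\sup_nE(y_n^+)=v+\sup_nE(y_n^-).\tag{6}$$

If $m<\infty$, Fatou's lemma gives $B_\sigma<\infty$. If $B_\sigma<\infty$, then $\sigma\in C$, and (CR2) gives $E(y_n^-)\le B_\sigma$, so $m<\infty$.

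When $x\ge0$, we have $B_\sigma=0$, the function $v$ is of lower class 1, and $p,A_\sigma$ are of lower class 2. Then (4) is $\Pi^0_3$. ∎

## 4. The bound is attained

**LEMMA 2.** *In Cantor space, every $\Pi^0_2$ set is the upper limit of a sequence of clopen sets, and every $\Pi^0_4$ set is the upper limit of a sequence of $\Pi^0_2$ sets.*

**PROOF.** An open set is a countable disjoint union of clopen sets. Likewise a $\Sigma^0_3$ set $\bigcup U_l$, with $U_l\in\Pi^0_2$, is a countable disjoint union of $\Pi^0_2$ sets. Indeed, $U_l\setminus\bigcup_{k<l}U_k$ is the intersection of $U_l$ with an $F_\sigma$, and an $F_\sigma$ is a countable disjoint union of differences of closed sets.

Write the given set as a decreasing intersection of open, respectively $\Sigma^0_3$, sets, and decompose each of them in this way. A point lies in the intersection exactly when it lies in infinitely many of the pieces. ∎

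**THEOREM 2.** (a) *The coin problems in $\mathcal O$ with $x\le1$ form a complete $\Pi^0_5$ set.*

(b) *Those with $0\le x\le1$ form a complete $\Pi^0_3$ set.*

**PROOF.** The upper bounds follow from theorem 1.

(a) Let $\Lambda$ be a $\Pi^0_5$ subset of Cantor space. By lemma 2 there are clopen sets $U_{ijl}$ $(i,j,l\ge1)$ such that, with $U_{ij}=\limsup_lU_{ijl}$,

$$\theta\in\Lambda\iff\text{for each } i,\ \theta\in U_{ij}\text{ for only finitely many } j.\tag{7}$$

Let $I$ be the time of the first head. Divide the later tosses into rounds, the $j$th round having $j+1$ tosses. Let $J$ be the first round consisting entirely of heads, and $T$ the time at which it ends. If there is no such round, put $J=T=\infty$. Then $P[T=\infty\mid I=i]\ge\frac12$.

Given $\theta$, put $x_n=0$ for $n\le T$. Call the toss at time $T+l$ *counted* if $\theta\in U_{IJl}$. For $n>T$ put

$$x_n=\begin{cases}1&\text{if some counted toss up to time } n\text{ is a head},\\ 1-2^c&\text{if there have been } c\ge0\text{ counted tosses, all tails.}\end{cases}\tag{8}$$

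Each $x(u)$ is a locally constant function of $\theta$.

Let $L$ be the event $[T<\infty,\ \theta\in U_{IJ}]$. On an event $[I=i,J=j]$ with $\theta\notin U_{ij}$, only finitely many tosses are counted. There $(x_n)_{n\ge T}$ is a bounded martingale starting at $0$, so $x_t$ has integral $0$ over this event for every s.v. $t$. For $t\in C$ the variable $x_t$ is integrable, and therefore

$$E(x_t)=\int_Lx_t\le P(L\cap[t>T]).\tag{9}$$

On $L$ the reward reaches $1$ a.s. Given positive integers $j_1,j_2,\dots$, consider the following s.v. If $J>j_I$, stop at the end of round $j_I$. If $J\le j_I$, stop at $T$ off $L$, and wait for the reward $1$ on $L$. This s.v. has nonnegative reward, with expectation $P(L\cap[J\le j_I])$. Hence $v=P(L)$, and by (7) the value is attained if $\theta\in\Lambda$.

If $\theta\notin\Lambda$, choose $i$ such that $\theta\in U_{ij}$ for infinitely many $j$. Any s.v. $t$ is a.s. finite on $[I=i,T=\infty]$, so it stops at some history compatible with this event. That history has an extension on which $I=i$ and $J=j$, for some large $j$ with $\theta\in U_{ij}$. Thus $P(L\cap[t\le T])>0$, and by (9) $t$ is not optimal.

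(b) If $\Lambda\in\Pi^0_3$, then (7) holds with clopen $U_{ij}$. Replace (8) by $x_n=1_L$ for $n>T$, and argue as before. ∎

**COROLLARY.** *On the coin problems with $x\le1$, the indicator of $\mathcal O$ is not a fourfold iterated limit of real functions each depending on finitely many of the $x(u)$.*

**PROOF.** Such functions are locally constant in $\theta$. The indicator of every $\Pi^0_5$ set $\Lambda$ would therefore be of Baire class 4, and every such $\Lambda$ would be $\Sigma^0_5$ ([5], 24.3). This is false. ∎

## 5. The functions $f_\alpha$

We turn to the case $v=\infty$. From now on only histories of positive probability are considered. A *path* $\pi$ is an infinite sequence all of whose prefixes $\pi_n$ have positive probability. Let $\mathcal O_\infty=\mathcal O\cap[v=\infty]$. This is the set of problems having a s.v. with $A(t)=\infty$ and $B(t)<\infty$.

Put $A^*(t)=\sum_{w\in t}\min(r^+(w),1)$, which is infinite exactly when $A(t)$ is. With $t$ ranging over rules from $u$, and $\inf\emptyset=\infty$, define

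$$\kappa(u)=\inf B(t),\qquad f_0(u)=\sup_M\ \inf\{B(t):A^*(t)>M\}.\tag{10}$$

For $u\le w$, a *side history* between $u$ and $w$ is an extension of $u$ which is not a prefix of $w$, but becomes a proper prefix of $w$ when its last term is removed. Let $c(u,w)$ be the sum of $\kappa$ over the side histories. It measures the loss that must be accepted in order to keep playing along $w$. The function $c$ is additive along chains, and for a path through $u$ we put $c(u,\pi)=\lim c(u,\pi_n)$.

For countable ordinals define

$$F_\alpha(u)=P(u)+f_\alpha(u),\qquad f_{\alpha+1}(u)=\sup_{\epsilon>0}\ \inf\{c(u,w):w\ge u,\ F_\alpha(w)<\epsilon\},\tag{11}$$

and put $f_\lambda=\sup_{\alpha<\lambda}f_\alpha$ at limit ordinals. We have

$$f_\alpha(u)\le c(u,w)+f_\alpha(w)\qquad(u\le w).\tag{12}$$

For $\alpha=0$ this follows by completing a rule from $w$ with nearly cheapest rules from the side histories. For successors it follows from additivity of $c$, and for limits by taking suprema. By (12), $f_\alpha\le f_{\alpha+1}$.

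Also by (12), $c(\emptyset,\pi_n)+f_0(\pi_n)$ is nondecreasing in $n$. Hence, if $c(\emptyset,\pi)<\infty$, the limit

$$e(\pi)=\lim_nF_0(\pi_n)\tag{13}$$

exists in $[0,\infty]$. Call $\pi$ *good* if $c(\emptyset,\pi)<\infty$ and $e(\pi)=0$.

**LEMMA 3.** *A problem is in $\mathcal O_\infty$ if and only if it has a good path.*

**PROOF.** Suppose $A(t)=\infty$ and $B(t)<\infty$, and write $t^u=\{w\in t:w\ge u\}$. Since each $Z_n$ is finite, there is a path with $A(t^{\pi_n})=\infty$ for all $n$. No $\pi_n$ belongs to $t$, so $t$ induces a rule from each $\pi_n$ and from each side history of $\pi$. Thus $c(\emptyset,\pi)\le B(t)$, and

$$F_0(\pi_n)\le\sum_{w\in t,\ |w|\ge n}\bigl(P(w)+r^-(w)\bigr)\to0.$$

Conversely, let $\pi$ be good. Choose $n_i$ with $f_0(\pi_{n_i})<2^{-i}$, and a rule $t_i$ from $\pi_{n_i}$ with $B(t_i)<2^{-i}$ and $A^*(t_i)>2$. At most one member of $t_i$ is a prefix of $\pi$, so finitely many of the others have $\sum r^+>1$. Each of these extends a side history of $\pi$; let $n_i'$ be the greatest length of those side histories. By incomparability, $t_i$ contains no $\pi_n$ with $n<n_i'$. It therefore induces a rule from every side history with length in $(n_i,n_i']$. Make the choices successively, with $n_{i+1}\ge n_i'$.

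From all remaining side histories choose rules for which the total excess of $B$ over $\kappa$ is at most $1$. Since $P(\pi_n)\to0$, the union of the rules from all the side histories is a s.v. It has $A=\infty$ and $B\le c(\emptyset,\pi)+1+\sum2^{-i}<\infty$. ∎

**THEOREM 3.** *A problem is in $\mathcal O_\infty$ if and only if $f_\alpha(\emptyset)<\infty$ for every countable $\alpha$. Each $f_\alpha(u)$ is a Borel function on $[P(u)>0]$.*

**PROOF.** If $\pi$ is good, then $f_\alpha(\pi_n)\le c(\pi_n,\pi)$ for all $n$ and $\alpha$. For $\alpha=0$ this follows from (12). If it holds for $\alpha$, then $F_\alpha(\pi_n)\to0$, so by (11) it holds for $\alpha+1$. Limit stages are immediate.

Conversely, the $f_\alpha$ are nondecreasing and there are only countably many histories, so $f_{\alpha+1}=f_\alpha$ for some countable $\alpha$. If $f_\alpha(\emptyset)<\infty$, we can by (11) choose $\emptyset=w_0\le w_1\le\cdots$ with

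$$F_\alpha(w_{i+1})<2^{-i},\qquad c(w_i,w_{i+1})\le f_\alpha(w_i)+2^{-i}.$$

Since $0<P(w_i)\to0$, these histories determine a path, and it is good.

For measurability, note that $-\kappa$ is the function $\Gamma$ for the reward $-x^-$, so it is Borel. The infimum defining $f_0$ in (10) equals the infimum of $B(t')+\sum_{w\in t\setminus t'}\kappa(w)$ over finite rules $t$ from $u$ and subsets $t'\subset t$ with $A^*(t')>M$. One inequality follows by truncating a rule at a large time, and the other by completing $t'$ with nearly cheapest rules from the members of $t\setminus t'$. Thus $f_0$ is Borel, and all later operations are countable. ∎

## 6. The Markov case

A problem is *Markovian* if $(z_n)$ is a Markov chain, not necessarily homogeneous, and $x_n=g_n(z_n)$. These problems form a closed set $\mathcal M$.

In a Markovian problem, call two histories $u,u'$ of the same length *equivalent* if they give the same conditional law to the future. If so, and $\lambda=P(u)/P(u')$, then for every finite continuation $y$ the histories $uy,u'y$ are equivalent, and

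$$P(uy)=\lambda P(u'y),\qquad c(u,uy)=\lambda c(u',u'y),\qquad F_0(uy)=\lambda F_0(u'y).\tag{14}$$

For the last equation, observe that scaling $r$ by $\lambda$ changes $A^*$ by a bounded factor, and that a rule with $A^*>1$ does not stop at once.

**LEMMA 4.** *In a Markovian problem, let $\pi,\rho^1,\rho^2,\dots$ be paths with $c(\emptyset,\cdot)\le K<\infty$. Suppose that $\rho^i\to\pi$ coordinatewise, $e(\rho^i)\to0$, and $e(\pi)<\infty$. Suppose also that, for each $i$, $\rho^i_n$ is equivalent to $\pi_n$ for infinitely many $n$. Then there is a good path.*

**PROOF.** We may assume $e(\pi)>0$. Given $n$, choose $\rho=\rho^i$ passing through $\pi_n$, with $e(\rho)<e(\pi)/2$. By (14), along the times $n'$ of equivalence,

$$P(\rho_{n'})/P(\pi_{n'})=F_0(\rho_{n'})/F_0(\pi_{n'})\to e(\rho)/e(\pi).$$

So for every $n$ there are $n'>n$ and a block $y$ such that

$$\pi_ny\text{ is equivalent to }\pi_{n'},\qquad P(\pi_ny)\le\tfrac12P(\pi_{n'}),\qquad c(\pi_n,\pi_ny)\le K.\tag{15}$$

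Start with $n_0=0$, put $n_{l+1}=n_l'$, and concatenate the corresponding blocks to form $\tau$. By (14), (15) and induction, $\tau_{n_l}$ is equivalent to $\pi_{n_l}$ and has at most $2^{-l}$ times its probability. Hence $c(\emptyset,\tau)\le\sum2^{-l}K$ and $F_0(\tau_{n_l})\le2^{-l}F_0(\pi_{n_l})\to0$. ∎

**THEOREM 4.** *Suppose a Markovian problem has at most $k$ equivalence classes at each of infinitely many times. Then it is in $\mathcal O_\infty$ if and only if $f_{k+1}(\emptyset)<\infty$.*

**PROOF.** Necessity is contained in theorem 3. For sufficiency, assume that there is no good path.

At each of the given times, number the classes from among $1,\dots,k$. Fix a nonprincipal ultrafilter on these times, and let the *type* of a path be the limit along it of the path's class number. Two paths of the same type have equivalent prefixes infinitely often. We prove the following by induction on $j$.

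(∗) If $f_j(u)<\infty$ and $\epsilon>0$, there are $j$ paths $\rho$ through $u$, of distinct types, with $c(u,\rho)+e(\rho)\le F_j(u)+\epsilon$.

For $j=0$ there is nothing to prove. Suppose $f_{j+1}(u)<\infty$. Choose $w_i\ge u$ with $F_j(w_i)<1/i$ and $c(u,w_i)\le f_{j+1}(u)+1/i$. Then $|w_i|\to\infty$, and after passing to a subsequence the $w_i$ converge to a path $\pi$. For $n\ge|u|$ and large $i$, (12) gives

$$c(u,\pi_n)+f_0(\pi_n)\le c(u,w_i)+f_0(w_i)\le f_{j+1}(u)+2/i.$$

Hence $c(u,\pi)+e(\pi)\le F_{j+1}(u)$.

By induction, through each $w_i$ there are $j$ paths of distinct types with $c(w_i,\rho)+e(\rho)\le2/i$. They satisfy $c(u,\rho)+e(\rho)\le f_{j+1}(u)+3/i$. If for infinitely many $i$ one of them had the type of $\pi$, lemma 4 would give a good path. So for large $i$ these $j$ paths, together with $\pi$, establish (∗) for $j+1$.

Since there are only $k$ types, (∗) implies $f_{k+1}(\emptyset)=\infty$. ∎

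**THEOREM 5.** (a) *If $\liminf|Z_n|<\infty$, then $\mathcal O\cap\mathcal M$ is Borel. For arbitrary finite $Z_n$, so is the set of problems in $\mathcal O\cap\mathcal M$ with independent $z_n$.*

(b) *If $|Z_n|\to\infty$, then $\mathcal O\cap\mathcal M$ is complete analytic. This remains so if the rewards are fixed to be $x_n=2^{n^2}$.*

**PROOF.** (a) Apply theorems 1, 3 and 4. In the independent case $k=1$.

(b) Choose $2\le n_1<n_2<\cdots$ with $|Z_n|>m$ for $n\ge n_m$, and put $n_0=1$. For $n_m\le n<n_{m+1}$, name $m+1$ of the states $s_0,\dots,s_m$.

Given a tree $S$, let $z_1=s_0$ and let the chain stay where it is, with the following exception. At time $n_m$ $(m\ge1)$, if $s_m\in S$ and the chain is at the parent of $s_m$, it jumps to $s_m$ with probability $2^{-m-1}$. The law depends continuously on $S$. Every possible history of length $n$ has probability at least $2^{-n^2}$, so $r\ge1$. Clearly $v=\infty$.

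If $S$ has an infinite branch, the path following it has probability zero. The s.v. which stops on leaving this path has infinitely many members, so it is optimal. If $S$ has no infinite branch, every path makes finitely many jumps and has positive probability. A s.v. must then stop on every path. By König's lemma it is bounded, so its expected reward is finite. ∎

## 7. Coin tossing

The preceding example depends on atoms and on varying the law of the chain. Neither is needed. Let $H_n$ be the number of heads in $n$ fair tosses.

**THEOREM 6.** *The set of functions $g$ for which $x_n=g(n,H_n)$ has an optimal s.v. is complete analytic, in the topology of pointwise convergence.*

We first construct the rewards. For finite sequences $s$ of natural numbers, choose nondegenerate closed intervals $I_s$ and open intervals $J_s\supset I_s$, all with rational endpoints. We require that $J_\emptyset\subset(0,\frac14)$, and that the $J_{s'}$ for the children $s'$ of $s$ be disjoint and lie in the middle third of $I_s$. Let $\delta_s>0$ be a rational smaller than both $|I_s|/3$ and the distance from $I_s$ to the complement of $J_s$.

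For an infinite sequence $\beta$, let $y=y(\beta)$ be the point common to the $I_s$ with $s\le\beta$. Then

$$\operatorname{dist}(y,\mathbb R\setminus I_s)\ge\delta_s\ \text{ if } s\le\beta,\qquad \operatorname{dist}(y,I_s)\ge\delta_s\ \text{ otherwise.}\tag{16}$$

Choose integers $n_s$ such that $n_{s_0}\ge100$, $n_{s_{k+1}}\ge4n_{s_k}$, and

$$\sum_{n\ge n_s}2^{(3-\delta_sn)/2}\le2^{-k-1}\qquad(s=s_k).\tag{17}$$

In particular, $\delta_sn_s>2$.

Consider the lattice points $(n,h)$, $0\le h\le n$, each having the successors $(n+1,h)$ and $(n+1,h+1)$. Define the cone

$$Q_s=\{(n,h):n\ge n_s,\ h/n\in I_s\}.\tag{18}$$

Let $\partial_s$ be the set of points outside $Q_s$ with a successor in $Q_s$. The *prizes of $s$* are the points $(n_s,h)\in Q_s$ with $h$ even.

For a lattice point $p$, let $K(p)$ be the maximum of $2^{m-|s|}$ over all $s$ and all $(m,h)\in\partial_s$ from which $p$ can be reached in one or more steps. There are only finitely many such choices; if there are none, put $K(p)=0$. For a tree $S$ define

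$$g_S(n,h)=\begin{cases}2^n&\text{if }(n,h)\text{ is a prize of some } s\in S,\\ -K(n,h)&\text{otherwise.}\end{cases}\tag{19}$$

The purpose of $K$ is to charge an expected loss of order $2^{-|s|}$ for entering $Q_s$. The player can afford to enter an infinite nested sequence of cones, but not infinitely many cones of the same depth.

**LEMMA 5.** *For every infinite sequence $\beta$ there are s.v.'s $t_0,t_1$ such that, for the reward (19), $B(t_0)\le3$, $B(t_1)\le3$, and*

$$A(t_0)+A(t_1)\ge\#\{s\in S:s\le\beta\}.\tag{20}$$

**PROOF.** For $i=0,1$, let $t_i$ be the first $n\ge1$ with $H_n\ne\lfloor yn\rfloor+i$. Then $P[t_i=n]=2^{-n}$. On this event the walk is at a fixed point $p_n=(n,h_n)$, where $h_n=\lfloor yn\rfloor+i\pm1$. In particular $|h_n-yn|\le2$.

If $s\le\beta$, then $p_{n_s}\in Q_s$ by (16), and $h_{n_s}$ is even for one of the two values of $i$. This proves (20).

Suppose $K(p_n)$ is attained at $(m,h)\in\partial_s$. Then $n>m\ge n_s-1$, and $2^{-n}K(p_n)=2^{-|s|}2^{-(n-m)}$. Unless $s\le\beta$ and $m=n_s-1$, we have

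$$\delta_sm-1\le|h-ym|\le2+(n-m).\tag{21}$$

The left inequality follows from (16), applied to $(m,h)$ if $s\le\beta$, and to its successor in $Q_s$ otherwise. The right one holds because $h_n-h$ and $y(n-m)$ both lie in $[0,n-m]$. Since $\delta_s<1$, (21) gives $n-m\ge(\delta_sn-3)/2$. Therefore, by (17),

$$B(t_i)\le\sum_{s\le\beta}2^{-|s|}\sum_{n\ge n_s}2^{-(n-n_s+1)}+\sum_s\sum_{n\ge n_s}2^{(3-\delta_sn)/2}\le2+1.\qquad∎$$

**LEMMA 6.** *For the reward (19), let $t\in C$ and $E(x_t)=\infty$. Let $R$ be the set of $s\in S$ such that, with positive probability, $(n,H_n)\in Q_s$ for some $n\le t$. Then $R$ is an infinite tree with finitely many members of each length.*

**PROOF.** Since $Q_{s'}\subset Q_s$ for $s\le s'$, the set $R$ is closed under prefixes. Since $x_t^+$ is unbounded, $t$ stops at prizes of infinitely many $s\in S$. So $R$ is infinite.

From any point $(m,h)$, the walk has probability at least $\frac14$ of meeting no prize after time $m$. To see this, let $N_1<N_2<\cdots$ be the numbers $n_s$ exceeding $m$. A prize at time $N_1$ has probability at most $\frac12$, by parity. For $j\ge2$ we have $d=N_j-m\ge3N_j/4$, and a prize at time $N_j$ requires at most $d/3$ heads in $d$ tosses. By Chebyshev's inequality this has probability at most $9/d\le12/N_j$. These last bounds have sum less than $\frac14$.

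If $s\in R$, there is a history of some length $m\ge n_s-1$ which ends in $\partial_s$ and on which $t>m$. If this history occurs and no prize is met afterwards, then $x_t\le-2^{m-|s|}$. Thus

$$\int_{[t\ge n_s]}x_t^-\ge2^{-m}\cdot\tfrac14\cdot2^{m-|s|}=2^{-|s|-2}.\tag{22}$$

The left side tends to $0$ as $n_s\to\infty$, since $t\in C$. So only finitely many $s$ of a given length belong to $R$. ∎

**PROOF OF THEOREM 6.** The set is analytic by lemma 1. Given a tree $S$, let $S'$ be its union with the tree of all strictly decreasing finite sequences. Then $S'$ has the same infinite branches as $S$, and it has members of every length. By lemma 5, $v=\infty$ for $g_{S'}$.

If $S$ has an infinite branch, lemma 5 gives an optimal s.v. If there is an optimal s.v., lemma 6 and König's lemma give an infinite branch. The map $S\mapsto g_{S'}$ is continuous. ∎

**COROLLARY.** *For the rewards $x_n=g(n,H_n)$:*

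(a) *no Borel map $g\mapsto t(g)$ produces an optimal s.v. whenever one exists;*

(b) *no single countable $\alpha$ suffices in theorem 3;*

(c) *some computable integer-valued $g$ has an optimal s.v., but no hyperarithmetical one.*

**PROOF.** If (a) failed, the set in theorem 6 would be the Borel set $\{g:t(g)\text{ is optimal for }g\}$. If (b) failed, it would be Borel by theorems 1 and 3.

For (c), make the choices of $I_s,\delta_s,n_s$ computably. By a theorem of Kleene (see [9], chapter 16), some computable tree $S$ has an infinite branch but no hyperarithmetical one. Take $g=g_{S'}$. For any optimal $t$, the tree $R$ of lemma 6 is arithmetical in $t$. Being infinite and finitely branching, it has a branch arithmetical in $t$. So $t$ is not hyperarithmetical. ∎

## 8. Remarks on randomization

Suppose the player may first observe an independent uniform variable $\xi$, and then use a s.v. $t_\xi$ depending measurably on it. We still require the expected negative part of his reward to be finite.

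**THEOREM 7.** *The set of problems with an optimal randomized s.v. is $\Pi^0_5$, with no restriction on $v$. The coin problems in it form a complete $\Pi^0_5$ set.*

**PROOF.** By Fubini's theorem, $t_\xi\in C$ for almost every $\xi$, and randomization does not increase $v$. If $v<\infty$ and the randomized s.v. is optimal, almost every $t_\xi$ is optimal. So nothing changes when $v<\infty$.

Let $v(\lambda)$ be the value for the reward $x^+-\lambda x^-$. If a randomized s.v. has infinite expected reward, then $v(\lambda)=\infty$ for every $\lambda\ge1$, again by Fubini's theorem. Conversely, suppose $v(2^k)=\infty$ for all $k\ge1$, and choose $t_k\in C$ with $A(t_k)\ge2^k(1+B(t_k))$. Use $t_k$ with probability $2^{-k}/(1+B(t_k))$, and stop at once with the remaining probability. The positive part of the reward then has infinite expectation, and the negative part has finite expectation.

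The set in question is therefore the union of $\mathcal O\cap[v<\infty]$ and $\bigcap_k[v(2^k)=\infty]$. The latter is $\Pi^0_4$ by lemma 1. Now apply theorems 1 and 2. ∎

**REMARKS.** 1. Sufficient conditions for the existence of optimal rules are collected in [2]. For the reward $S_n/n$, finer conditions were found by Klass [6], and Chow and Cuzick [3] showed that in general there are no necessary conditions of moment type. We know of no earlier classification of the existence problem itself.

2. The closest results we know concern probabilistic programs. Kaminski and Katoen [4] located termination and expected-outcome problems in the first three levels of the arithmetical hierarchy. The random choice of an index, used in theorem 2, appears in their reductions. Majumdar and Sathiyanarayana [8] proved that finiteness of the expected running time under every scheduler is $\Pi^1_1$-complete, and gave a proof rule using ordinals. They too code trees, and offset geometrically small probabilities by geometrically large gains. Their scheduler steers a program built from the tree, whereas in theorem 6 the process is a fixed random walk and the player can only stop it.

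3. Lemma 2 is standard, (8) is the classical doubling system, and the coding in theorem 5(b) is in the manner of Hurewicz (see [5], section 27). The counting of types in theorem 4 was suggested by the bounded ranks used by Kupferman and Vardi [7] for finite automata. Earlier natural examples of complete $\Pi^0_5$ sets, concerning entire functions, are due to Sofronidis [10].

4. The rewards in theorem 2 depend on more than $n$ and $H_n$. We have not determined the exact Borel level for rewards $g(n,H_n)$ with $v<\infty$, nor that of the sets in theorem 5(a).

## REFERENCES

[1] Y. S. Chow and H. Robbins, "On values associated with a stochastic sequence," *Proc. Fifth Berkeley Symp. Math. Statist. Prob.*, Vol. 1 (1967), pp. 427–440.

[2] Y. S. Chow, H. Robbins, and D. Siegmund, *Great Expectations: The Theory of Optimal Stopping*, Boston, Houghton Mifflin, 1971.

[3] Y. S. Chow and J. Cuzick, "Moment conditions for the existence and nonexistence of optimal stopping rules for $S_n/n$," *Proc. Amer. Math. Soc.*, Vol. 75 (1979), pp. 300–307.

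[4] B. L. Kaminski and J.-P. Katoen, "On the hardness of almost-sure termination," arXiv:1506.01930 (2015).

[5] A. S. Kechris, *Classical Descriptive Set Theory*, New York, Springer, 1995.

[6] M. J. Klass, "Properties of optimal extended-valued stopping rules for $S_n/n$," *Ann. Probab.*, Vol. 1 (1973), pp. 719–757.

[7] O. Kupferman and M. Y. Vardi, "Weak alternating automata are not that weak," *ACM Trans. Comput. Logic*, Vol. 2 (2001), pp. 408–429.

[8] R. Majumdar and V. R. Sathiyanarayana, "Positive almost-sure termination: complexity and proof rules," arXiv:2310.16145 (2023).

[9] H. Rogers, Jr., *Theory of Recursive Functions and Effective Computability*, New York, McGraw-Hill, 1967.

[10] N. E. Sofronidis, "Natural examples of $\Pi^0_5$-complete sets in analysis," *Proc. Amer. Math. Soc.*, Vol. 130 (2002), pp. 1177–1182.
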